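# A Golden Ratio Law for Energy Efficient Multi-user Scheduling with Selfish Users

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study a fading uplink where each user minimizes its own average power under an average delay constraint. Users request rates in every slot, and the base station serves the highest request. We determine how much this scheduler loses when the users are selfish. The model has i.i.d. finite state fading, bounded i.i.d. arrivals, divisible data, no peak power limit and large delay bounds. A user may follow any history dependent strategy that never violates its own delay constraint. The loss is the factor by which a centralized scheduler could cut the bandwidth without raising any user's power. For $N$ identical users with Shannon's power function, the worst loss over all loads and Nash equilibria is $\frac12+\sqrt{\frac14+(1-1/N)^2}$ without fading. For every fading law, it tends to the golden ratio as $N\to\infty$. For unequal users with a common delay bound, it is at most $1+\sqrt2$. The upper bounds come from an on-line algorithm that protects a user even against colluding opponents. No scheduler that respects the order of the requests offers a better worst-case guarantee. With peak power limits, we also give a condition for queue stability under arbitrary learning, provided that users with long queues request their peak rates.

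## I. INTRODUCTION

On an uplink, only the user knows its queue, and only the user pays for the energy. Salodkar, Karandikar and Borkar [1] proposed a scheduler suited to this situation. Each user announces the rate at which it wishes to transmit, and the highest rate wins the slot. They view the scheme as an auction and argue informally that it is Pareto optimal and incentive compatible. They leave stability during learning open, and they suspect that their stability condition is too strong.

We ask what this auction guarantees when the users are strategic. Our starting point is that *the data is itself a currency*. A winner must send what it bid, so in the long run no user can spend more than its own traffic. A delay constraint adds a second restriction: it limits how much of this currency a user can save.

The golden ratio arises from these two restrictions. Consider a small user, total traffic $\Gamma$, and no fading. The other users can stay silent for $(m-1)T$ slots and then block every bid below $m\Gamma$ for $T$ slots. Their mean delay is $(m-1)T/2$. If the small user does not outbid them, its mean delay is $T/(2m)$. Under a common delay bound, they can therefore force it up to rate $m\Gamma$ whenever $m(m-1)<1$. We prove that no attack forces a higher rate, and that the threat of this attack sustains wasteful equilibria.

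### A. Related Work

*1) Energy Efficient Scheduling:* The power-delay tradeoff is studied in [2] for one user and in [3] for a downlink. An index policy for the multi-user problem is given in [4]. These works assume obedient users. Wireless games with power costs and service constraints appear in [5], [6], under other access mechanisms.

*2) Selfish Users and Artificial Currency:* Comparing equilibria with an optimum that has fewer resources goes back to Roughgarden and Tardos [7]. Gaitonde and Tardos [8] show that a factor of two in capacity keeps a system of no-regret queues stable. Their criterion is stability, while ours is power at a given delay.

The closest work concerns repeated first-price auctions with artificial currency. Gorokh, Banerjee and Iyer [9] show that an agent can secure half of its ideal utility against arbitrary opponents. This is extended or sharpened in [10], [11], [12], and Csóka [12] derives a price of anarchy of at most 1.283. Allocation over short intervals is studied in [13], and a different mechanism for expiring jobs in [14]. In [9]–[12] the budgets are given at the outset and demand does not wait. Here the budget is a queue, and the problem is to compare the delay of a user with the delay that its opponents accept in order to block it. We know of no earlier bound on the price of anarchy of the scheduler of [1].

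Several of our tools are borrowed. Lemma 2 adapts the one-step argument behind the guarantees in [9], [10]. Lyapunov functions containing the square of a total backlog are used by Neely [15]. Lemma 4 uses level crossing [16], our equilibria use trigger strategies [17], and Proposition 1 uses the longest connected queue argument [18].

### B. Our Contributions

Except in item 4, the data is divisible, there is no peak power limit, and the queue bounds exceed a constant that does not depend on $N$.

1) We give an on-line bidding algorithm that always meets the user's delay constraint. It has an explicit power guarantee against all opponents who meet theirs (Theorem 1).
2) We bound the loss of every Nash equilibrium (Theorem 3). For identical users with Shannon's power function, the price of anarchy tends to the golden ratio as $N\to\infty$ (Theorem 5). If instead the energy per unit of data is concave in the rate and there is no fading, the loss vanishes as the delay bounds grow.
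3) For Shannon's power function, we show that the bandwidth factor in Theorem 1 cannot be improved by any strategy, under any scheduler that respects the order of the bids (Theorem 4).
4) Under peak power limits, we weaken the stability condition of [1]. We also remove the assumption that learning has converged, provided that long queues bid their peak rates (Theorem 2).

Sections II and III describe the model and the game. Section IV gives the algorithm, and Section V analyzes it. Section VI contains the matching lower bounds, and Section VII concludes.

## II. SYSTEM MODEL

There are $N\ge2$ users and slots $n=0,1,\dots$. The channel gain $X_n^i$ of user $i$ takes values in a finite set of positive numbers. Its largest value $x^i_{\max}$ has probability $p^i$. The arrivals $A_n^i$ lie in $[0,A]$ and have mean $\gamma^i>0$. All these sequences are i.i.d. in time and independent of one another. Their laws may differ between users. Put
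$$\Gamma=\sum_i\gamma^i,\qquad \alpha^i=\gamma^i/\Gamma,\qquad G^i=\Gamma-\gamma^i .$$

In slot $n$, user $i$ bids a real number $R_n^i\in[0,Q_n^i]$, where $Q^i_n$ is its queue length. The highest bid wins, and ties are broken uniformly at random. The winner sends $U_n^i=R_n^i$, and the others send $U_n^j=0$. Thus
$$Q_{n+1}^i=Q_n^i-U_n^i+A_{n+1}^i,\qquad Q_0^i=0. \tag{1}$$

Sending $u$ at gain $x$ costs power $g(u)/x$. The function $g$ is increasing, strictly convex and continuously differentiable, with $g(0)=0$. We assume that $ug'(u)/g(u)$ is nondecreasing. Examples are Shannon's function $e^u-1$, its wideband approximation $u+u^2/2$, and $u^s$ for $s>1$. Let $P_n^i=g(U_n^i)/X_n^i$.

Let $\mathcal F_n$ contain the current queue lengths and the entire past, and write $\mathbf E_n=\mathbf E[\,\cdot\mid\mathcal F_n]$. A bid may depend on $\mathcal F_n$, on the bidder's current gain and on a private coin. Users need not observe all of $\mathcal F_n$. Each knows at least its own queue, and the past winners and their rates. In our guarantees the opponents of a user may pool all their information, but they do not see that user's current gain or coin.

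## III. PROBLEM FORMULATION

### A. Formulation as a Constrained Game

For a sequence $Z_n$, write $\bar Z=\limsup_n\frac1n\sum_{k=1}^nZ_k$. User $i$ wishes to
$$\text{minimize } J^i=\mathbf E\,\bar P^i\quad\text{subject to}\quad \bar Q^i\le\delta^i\ \text{ a.s.} \tag{2}$$
By Little's law, the constraint bounds the average delay by $D^i=\delta^i/\gamma^i$.

A strategy is *admissible* if it meets the user's constraint whatever the others do. An *equilibrium* is a profile of admissible strategies in which no user can lower $J^i$ by switching to another admissible strategy.

Admissible strategies exist whenever $\delta^i\ge\Gamma$. Indeed, by (1) and the law of large numbers,
$$\sum_{k\le n}\sum_jU_k^j\le n\Gamma+o(n)\quad\text{a.s.} \tag{3}$$
A user that always bids its whole queue has $Q_n^i\le\sum_jU_n^j$, and hence $\bar Q^i\le\Gamma$.

### B. Notion of Efficiency

With a fraction $1/K$ of the bandwidth, the power function becomes $g(Ku)/(Kx)$. Consider a centralized scheduler that sees all queues and gains and serves one user per slot. The *loss* $\mathcal K$ of a strategy profile is the supremum of the $K$ for which such a scheduler, with a fraction $1/K$ of the bandwidth, meets all queue constraints and gives each user $i$ power at most $J^i$. Thus $\mathcal K$ measures the distance from the Pareto frontier in units of bandwidth.

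For $N$ identical users with a given fading law and a common delay bound $D$, the *price of anarchy* is
$$\mathrm{PoA}_N=\sup_{\text{arrival laws}}\ \limsup_{D\to\infty}\ \sup_{\text{equilibria}}\mathcal K .$$

## IV. SOLUTION STRATEGY: A SAFE BIDDING ALGORITHM

Fix a user $i$ and drop its superscript. Let $W_n=\sum_{j\ne i}Q_n^j$, and define
$$r=\max(\alpha,p),\qquad \eta=\alpha\Big(\frac1r-1\Big),\qquad \kappa=\frac{\sum_{j\ne i}\delta^j}{GD},\qquad b_0=G+\frac\gamma r=(1+\eta)\Gamma .$$
Here $\eta\in[0,1)$ measures how scarce the user's good slots are. The number $\kappa$ is the traffic weighted delay bound of the others divided by the user's own. Let $K_*$ be the positive root of
$$K(K-1-\eta)=\kappa(1-\alpha)^2. \tag{4}$$
Then $1+\eta<K_*\le2+\sqrt\kappa$. For $\kappa=1$ we have $K_*<1+\sqrt2$.

### A. Bidding Plans

The user marks as *eligible* the fraction $r$ of slots in which its gain is highest, using its coin at the boundary. For $b\ge0$, the *plan* $\rho_b$ is zero in ineligible slots. In eligible slots it is the maximizer of $\lambda u-g(u)/X$ over $u\ge0$, with $\lambda$ chosen so that $\mathbf E\rho_b=rb$. The energy per unit of data of this water-filling plan is
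$$e(b)=\frac{\mathbf E[g(\rho_b)/X]}{rb}.$$
The plan minimizes energy among plans with the same eligible slots and the same mean. Hence $be(b)$ is strictly convex, and $e$ is continuous and strictly increasing. We extend $e$ to $0$ by continuity. Also $\rho_b\le b/p$.

If $p\ge\alpha$, the plan simply bids $b$ in the best channel state, and $e(b)=g(b)/(bx_{\max})$.

### B. The On-line Algorithm

The algorithm has one parameter $b>b_0$. Let $\theta(q)=\min(q/\sqrt\delta,\,b)$. We assume $\sqrt\delta\ge1/p$, so that $\rho_{\theta(q)}\le q$.

> **Algorithm 1:** In slot $n$,
> 1. if $\sum_{k\le n}Q_k>n(\delta-b)$, bid $Q_n$ (the *override*);
> 2. otherwise, bid $\rho_{\theta(Q_n)}$.

The algorithm uses only the user's own queue and gain. When $p\ge\alpha$, it bids a fixed fraction of the queue, clipped at $b$, in the best channel state. In that case it needs no probability distribution beyond what is used to choose $b$.

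## V. ANALYSIS OF THE MULTI-USER SCHEME

### A. Two Basic Estimates

The first lemma turns drift bounds into bounds on sample path averages.

*Lemma 1:* Let $\Sigma_n\ge0$ and $Y_n$ be adapted, with $\Sigma_0=0$, $\Sigma_{n+1}-\Sigma_n\le C$ and $|Y_{n+1}|\le C(1+\Sigma_n)$. Put $Z_n=\sum_{k\le n}(1+\Sigma_k)$. Then $\Sigma_n=O(\sqrt{Z_n})$, and almost surely
$$\sum_{k\le n}(Y_{k+1}-\mathbf E_kY_{k+1})=o(Z_n).$$

*Proof:* Since $\Sigma_{n-k}\ge\Sigma_n-kC$, we have $Z_n\ge1+\Sigma_n^2/(2C)$. Hence, for a constant $C'$,
$$\sum_{n\ge1}\frac{(1+\Sigma_n)^2}{Z_n^2}\le C'\sum_{n\ge1}\frac{Z_n-Z_{n-1}}{Z_n^{3/2}}<\infty .$$
A sum of martingale differences is $o(Z_n)$ whenever $Z_n\uparrow\infty$ is predictable and the conditional variances, divided by $Z_n^2$, are summable [19, Theorem 2.18]. ∎

In particular, $\bar Q^j<\infty$ implies $Q_n^j=o(n)$, so that user $j$ has throughput $\gamma^j$.

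The second lemma says that the opponents must spend data in order to block a user. Fix a level $R_*$, and put
$$u_n=\min(U_n^i,R_*),\qquad v_n=\min\Big(\sum_{j\ne i}U_n^j,\,R_*\Big).$$

*Lemma 2:* Given $\mathcal F_n$, let $\rho\in[0,R_*]$ be a function of the user's current gain and coin, with $\Pr(\rho>0)\le r\le1$. If the user bids at least $\rho$, then
$$\mathbf E_n[u_n+rv_n]\ge\mathbf E_n\rho .$$

*Proof:* Let $B$ be the highest opposing bid, truncated at $R_*$. Then $u_n\ge(\rho-B)^+$ and $u_n+v_n\ge B+(\rho-B)^+$. Therefore
$$u_n+rv_n=(1-r)u_n+r(u_n+v_n)\ge(\rho-B)^++rB .$$
Given $\mathcal F_n$, the variables $B$ and $\rho$ are independent. So
$$\mathbf E_n(\rho-B)^+\ge\mathbf E_n[(\rho-B)1_{\{\rho>0\}}]\ge\mathbf E_n\rho-r\,\mathbf E_nB.\qquad∎$$

### B. Delay and Power against Arbitrary Opponents

Let $\hat e$ be the least concave majorant of $e$ on $[0,b]$. It is nondecreasing and at most $e(b)$.

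*Theorem 1:* Let $0<\epsilon\le1$ and $b=(K_*+\epsilon)\Gamma$. There is a $\delta_0$, depending only on $\epsilon,\Gamma,A,p$ and an upper bound on $\kappa$, such that the following holds for $\delta\ge\delta_0$. Algorithm 1 is admissible. Moreover, whatever the opponents do, almost surely on the event $\bar W\le\sum_{j\ne i}\delta^j$,
$$\bar P\le\gamma\,\hat e\big((1+\eta+\epsilon)\Gamma\big)\le\gamma\,e\big((K_*+\epsilon)\Gamma\big). \tag{5}$$

We prove this through two lemmas. In both, $R_*=b/p$ and $S=A+R_*$. The first is the main step. It bounds the user's backlog by that of its opponents, with a leading coefficient that Section VI shows to be exact.

*Lemma 3:* Let $b>b_0$, and suppose that the user bids at least $\rho_b$ whenever $Q_n\ge L$. Then for every $H>0$, almost surely on $\{\bar W<\infty\}$,
$$\bar Q\le L+\frac H2+\frac{\gamma}{b-b_0}\Big[\Big(\frac Gb+\frac SH\Big)\bar W+\frac{3S}r\Big]. \tag{6}$$

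*Proof:* Define $f$ by $f(0)=0$ and $f'(q)=\min\{(q-L)^+/H,\,1\}$. It is convex, vanishes below $L$, and satisfies $f(q)\ge q-L-H/2$. With $a=r\gamma/b$, let
$$\Psi(q,w)=\int_0^qf(t)\,dt+rf(q)w+\frac a2w^2+\frac{R_*}2(q+aw).$$
This is nonnegative and nondecreasing in $q,w\ge0$.

Fix a slot and omit its index. Let $A'$ be the user's next arrival and $A''$ the sum of the others' next arrivals. Put $\xi=A'-u$, $\zeta=A''-v$ and $\Delta f=f(Q+\xi)-f(Q)$. By monotonicity, the increase of $\Psi$ in this slot is at most
$$Y=\Psi(Q+\xi,W+\zeta)-\Psi(Q,W).$$
Since $0\le f'\le1$,
$$Y\le f(Q)(\xi+r\zeta)+W(r\Delta f+a\zeta)+\Big[r\zeta\Delta f+\frac{\xi^2+R_*\xi}2+a\,\frac{\zeta^2+R_*\zeta}2\Big]. \tag{7}$$
We bound the three terms in turn.

1) If $f(Q)>0$, then $Q>L$, and Lemma 2 gives $\mathbf E_n[u+rv]\ge rb$. So the first term has conditional mean at most $-r(b-b_0)f(Q)$.

2) Let $\phi=f'(Q-R_*)\in[0,1]$. By convexity,
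$$\Delta f\le A'f'(Q+A)-u\phi\le\phi(A'-u)+A'S/H .$$
If $\phi>0$, then again $\mathbf E_n[u+rv]\ge rb$. As $\gamma\le rb$, this gives
$$\gamma-\mathbf E_nu\le\gamma\Big(1-\frac{\mathbf E_nu}{rb}\Big)\le\frac\gamma b\,\mathbf E_nv .$$
Hence $\mathbf E_n\Delta f\le(\gamma/b)\mathbf E_nv+\gamma S/H$ in every state. By the choice of $a$, the opponents' spending $\mathbf E_n v$ cancels:
$$\mathbf E_n[r\Delta f+a\zeta]\le r\gamma\,(G/b+S/H).$$

3) Only one user transmits, so $uv=0$ and $\zeta\Delta f\le(\xi\zeta)^+\le A'A''$. Next, $\xi^2+R_*\xi\le SA'$. Finally, $\zeta^2+R_*\zeta\le(A'')^2+R_*A''$, which has mean at most $G(S+G)$. Since $G<b\le S$, the bracket in (7) has conditional mean at most $3\gamma S$.

Altogether,
$$\mathbf E_nY\le-r(b-b_0)f(Q)+r\gamma(G/b+S/H)W+3\gamma S .$$
The variables $\xi,\zeta$ are bounded, so Lemma 1 applies with $\Sigma=Q+W$. Summing over slots and using $\Psi\ge0$, we get
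$$r(b-b_0)\sum_{k\le n}f(Q_k)\le r\gamma\Big(\frac Gb+\frac SH\Big)\sum_{k\le n}W_k+3\gamma Sn+o\Big(n+\sum_{k\le n}(Q_k+W_k)\Big).$$
Together with $Q_k\le f(Q_k)+L+H/2$, this proves (6). ∎

*Lemma 4:* Under Algorithm 1, almost surely on the event that the override is used finitely often,
$$\bar P\le\gamma\ \overline{e(\theta(Q+S))}\qquad\text{and}\qquad\overline{\theta(Q)}\le b_0 . \tag{8}$$

*Proof:* Consider a slot without override, and write $\rho=\rho_{\theta(Q_n)}$. When $\rho>0$ we have $g'(\rho)=\lambda X$. The energy per unit of data is then $\lambda g(\rho)/(\rho g'(\rho))$, a nonincreasing function of $\rho$. Given $\mathcal F_n$, the probability of winning is a nondecreasing function of $\rho$. Under the law of $\rho$ weighted by $\rho$, these two functions are negatively correlated, and the first has mean $e(\theta(Q_n))$. Thus
$$\mathbf E_nP_n\le e(\theta(Q_n))\,\mathbf E_nU_n. \tag{9}$$

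Let $\Phi(q)=\int_0^qe(\theta(t+R_*))\,dt$. The integrand is nondecreasing and $U_n\le R_*$, so
$$\Phi(Q_{n+1})-\Phi(Q_n)\le A_{n+1}\,e(\theta(Q_n+S))-U_n\,e(\theta(Q_n)).$$
Sum this inequality, use $\Phi\ge0$ and (9), and apply the strong law for bounded martingale differences. This gives the first bound in (8).

For the second, Lemma 2 gives $r\theta(Q_n)\le\mathbf E_n[u_n+rv_n]$ in every slot. The long run average of $u_n+rv_n$ is at most $\gamma+rG=rb_0$. ∎

*Proof of Theorem 1:* Take $\delta>b$. Let $n_0$ be the last slot up to $n$ without override. Then $\sum_{k\le n_0}Q_k\le n(\delta-b)$. In slots $n_0<k\le n$, the queue is at most the winning bid. By (3), $\bar Q\le\delta-b+\Gamma\le\delta$. So the algorithm is admissible.

The hypothesis of Lemma 3 holds with $L=b\sqrt\delta$, whether or not the override is used. Take $H=\sqrt\delta$ and $K=K_*+\epsilon$. Use $\bar W\le\kappa G\delta/\gamma$, $b-b_0=(K-1-\eta)\Gamma\ge\epsilon\Gamma$ and $\gamma/r\le\Gamma$. Then (6) becomes
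$$\bar Q\le\frac{\kappa(1-\alpha)^2}{K(K-1-\eta)}\,\delta+\Big(b+\frac12+\frac{\kappa S}\epsilon\Big)\sqrt\delta+\frac{3S}\epsilon .$$
By (4), the coefficient of $\delta$ is at most $K_*/K\le1-\epsilon/(3+\sqrt\kappa)$. Hence $\bar Q<\delta-b$ for $\delta\ge\delta_0$, and the override is used finitely often.

Enlarge $\delta_0$ so that $S/\sqrt\delta\le\epsilon\Gamma$. Then $\theta(Q+S)\le\theta(Q)+\epsilon\Gamma$. Now (8) and Jensen's inequality for $\hat e$ give (5). ∎

### C. Queue Stability under Learning

In this subsection only, we impose the peak power limit of [1]. User $i$ can bid at most $\hat R^i(X_n^i)$, and the bids may be restricted to integers. The stability condition of [1] is $\Gamma<\min_i\mathbf E\hat R^i(X^i)$.

*Theorem 2:* Suppose that each user bids $\hat R^i(X_n^i)$ whenever its queue exceeds some threshold. Below the threshold it may follow any strategy, including a learning algorithm that never converges. If
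$$\mathbf E\max\{\hat R^i(X^i),\,\Gamma-\gamma^i\}>\Gamma\qquad\text{for all }i, \tag{10}$$
then $\limsup_n\frac1n\sum_{k\le n}\mathbf EQ_k^i<\infty$ for all $i$.

*Proof:* Condition (10) says that $\Delta^i=\mathbf E(\hat R^i-G^i)^+-\gamma^i>0$. In this proof let $r^i=\Pr(\hat R^i>G^i)$, and take
$$\Psi=\frac12\sum_i\Big(\frac1{r^i}-1\Big)(Q^i)^2+\frac12\Big(\sum_iQ^i\Big)^2 .$$
All increments are bounded. Up to a bounded term, the drift of $\Psi$ is therefore
$$\sum_i\frac{Q^i}{r^i}\Big(\gamma^i+r^iG^i-\mathbf E_n\Big[U^i+r^i\sum_{j\ne i}U^j\Big]\Big).$$
Apply Lemma 2 with $\rho=\hat R^i1_{\{\hat R^i>G^i\}}$ and with $R_*$ above all peak rates. The factor in parentheses is at most $-\Delta^i$ when $Q^i$ exceeds its threshold, and it is always bounded. So the drift is at most $C-\sum_i\Delta^iQ^i/r^i$. Taking expectations and summing proves the claim. ∎

*Remark 1:* The condition of [1] implies (10). For identical users, $N\,\mathbf E(\hat R-G)^+\ge\mathbf E\max_j\hat R^j-G$. So (10) holds for all loads below half of the capacity $\mathbf E\max_j\hat R^j$. For example, if $\hat R$ is $1$ with probability $1/N$ and $0$ otherwise, the condition of [1] needs $\Gamma<1/N$, while (10) holds for $\Gamma\le1/2$.

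### D. Optimality Properties

We now compare (5) with the centralized optimum.

*Lemma 5:* If $J^i\le\gamma^ie^i(K\Gamma)$ for all $i$, then $\mathcal K\le K$.

*Proof:* Let $K'>K$ and $b=K'\Gamma$. For a given user, let $\lambda$ be the multiplier of the plan $\rho_b$, and put $\sigma(x)=\max_{u\ge0}\{\lambda u-g(u)/x\}$. Let $\nu\ge0$ be the value of $\sigma$ at the lowest eligible gain. Since $\sigma$ is nondecreasing,
$$\mathbf E(\sigma(X)-\nu)^+=r\,[b(\lambda-e(b))-\nu]=\alpha\,[b(\lambda-e(b))-\nu].$$
The second equality holds because either $r=\alpha$, or $r=p$ and the bracket is zero.

Take a centralized scheduler with a fraction $1/K'$ of the bandwidth that meets the queue constraints. Let $I_n$ indicate that it serves this user, and let $P_n'$ be the power spent. In every slot,
$$K'\lambda U_n-K'P_n'-\nu I_n\le(\sigma(X_n)-\nu)^+ .$$
The user's throughput is $\gamma$, and $\alpha b=K'\gamma$. Hence almost surely
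$$\frac1n\sum_{k\le n}P_k'\ge\gamma e(b)+\frac\nu{K'}\Big(\alpha-\frac1n\sum_{k\le n}I_k\Big)-o(1).$$

If some user has $\nu^i=0$, its power is at least $\gamma^ie^i(b)$. Otherwise, add these inequalities with weights $1/\nu^i$, and use $\sum_iI_k^i\le1=\sum_i\alpha^i$. In both cases some user has expected average power at least $\gamma^ie^i(K'\Gamma)>J^i$. ∎

The next result shows that Algorithm 1 loses little when nobody attacks.

*Proposition 1:* Consider identical users with $p\ge1/N$ and a common delay bound $D$. Suppose that all of them run Algorithm 1 with $b$ as in Theorem 1. Let $K_1=1/(1-(1-p)^N)$. Then $\mathcal K\le K_1+2\epsilon$ for all large $D$.

*Proof:* From $(1-p)^{N-1}(1+(N-1)p)\le1$ we get $K_1\le1+\eta$. Hence $b_1=(K_1+\epsilon)\Gamma<b$. Let $z(q)=(\theta(q)-b_1)^+$ and $z^j=z(Q^j)$.

By the proof of Theorem 1, overrides occur finitely often. In the other slots, the largest $z^j$ among users in the best state is attained by the winner, who sends at least $b_1$ if that value is positive. By concavity of $k\mapsto1-(1-p)^k$, the conditional mean of this largest value is
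$$\int_0^\infty\big(1-(1-p)^{\#\{j:z^j>t\}}\big)\,dt\ge\frac1{K_1N}\sum_jz^j .$$
Thus $\sum_j\int_0^{Q^j}z(t)\,dt$ has drift at most
$$-\frac{\epsilon\gamma}{K_1}\sum_jz^j+\frac{A\Gamma+b^2}{2\sqrt\delta}.$$
Its increments in these slots are bounded, so $\bar z^j=O(\delta^{-1/2})$ almost surely. By (8), $J^j\le\gamma e(b_1)+O(\delta^{-1/2})$. Lemma 5 completes the proof. ∎

### E. Efficiency of All Equilibria

*Theorem 3:* Let $0<\epsilon\le1$, and let each $\delta^i$ be at least the constant $\delta_0$ of Theorem 1 for user $i$. In every equilibrium,
$$J^i\le\gamma^ie^i\big((K^i_*+\epsilon)\Gamma\big)\ \text{ for all }i,\qquad\text{and}\qquad\mathcal K\le\max_iK_*^i+\epsilon .$$
In particular, $\mathcal K\le1+\sqrt2+\epsilon$ if the users have a common delay bound. If $g(u)/u$ is concave and $\alpha^i\le p^i$ for all $i$, then $\mathcal K\le1+\max_i\eta^i+\epsilon$, whatever the ratios of the delay bounds.

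*Proof:* Let user $i$ switch to Algorithm 1. The other strategies are admissible, so $\bar W\le\sum_{j\ne i}\delta^j$ still holds. Thus (5) bounds the cost of the deviation, and hence the equilibrium cost. In the last case $\hat e^i=e^i$, so the first bound in (5) can be used. Now apply Lemma 5. ∎

Without fading, $\eta^i=0$. For $g(u)=u+u^2/2$, or $g(u)=u^s$ with $s\le2$, the loss of every equilibrium then tends to one as the delay bounds grow in proportion.

## VI. TIGHTNESS OF THE BOUNDS

In this section $g(u)=e^u-1$. We allow a wider class of schedulers. A rule is *order respecting* if it selects one user in each slot, who sends its bid, and if $R^j\ge R^i$ implies that $j$ is at least as likely to be selected as $i$. The probabilities may depend on the history and on the gains. The highest-rate rule, its smoothed version in [1], and lotteries proportional to the bids all belong to this class.

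### A. The Hoarding Attack

Let user 1 receive exactly $\gamma=\alpha\Gamma$ in every slot, with $\delta^1=\gamma D$. Let each of $M=N-1$ opponents receive exactly $G/M$, with $\delta^j=\kappa GD/M$.

Fix a set of *good* gains of user 1, and in this section let $r\ge\alpha$ denote its probability. Define $\eta$, $b_0$ and $K_*$ from this $r$ as in Section IV. Fix $m\in(1+\eta,K_*)$ and put $c=m\Gamma$.

We define periodic, continuous, piecewise linear functions $h$ and $y$ through three successive phases. They describe the hoard of the opponents and the resulting backlog of user 1.

| Phase | Length | $h$ | $y$ |
|---|---|---|---|
| dump | $T$ | falls from $(c-G)T$ to $0$ | rises from $0$ to $\gamma T$ |
| hold | $\gamma T/(r(c-b_0))$ | $0$ | falls to $0$ |
| hoard | $(c-G)T/G$ | rises to $(c-G)T$ | $0$ |

Over one period, the areas under $h$ and $y$ are
$$\frac{c(c-G)T^2}{2G}\qquad\text{and}\qquad\frac{\gamma(c-G)T^2}{2(c-b_0)}.$$
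Their means therefore satisfy
$$\frac{\langle y\rangle}{\langle h\rangle}=\frac{\gamma G}{c(c-b_0)}>\frac{\gamma}{\kappa G},$$
where the inequality follows from $m<K_*$. So we can take $T$ proportional to $D$ such that
$$\langle h\rangle\le(1-\epsilon_1)\kappa GD,\qquad\langle y\rangle\ge(1+\epsilon_1)\gamma D. \tag{11}$$
The period is then $\tau D$. The constants $\epsilon_1,\tau>0$ depend only on $\alpha,r,\kappa,m$.

Let $\Lambda(t)=Gt-h(t)$. Its slopes in the three phases are $c$, $G$ and $0$. Fix an integer $1\le\ell\le M$ and put $\beta=c\ell/M$. In the *attack*, opponent $j$ bids
$$R_n^j=\Big(\beta\Big\lfloor\frac{\Lambda(n)}{c\ell}\Big\rfloor-\sum_{k<n}U_k^j\Big)^+. \tag{12}$$
That is, it releases its data in blocks of size $\beta$ and bids whatever is released and unsent. Since $\Lambda(n)\le Gn$, this bid is feasible.

*Lemma 6:* Let $\omega=\epsilon_1\alpha/(4\tau)$. There is a $D_0$, independent of $\Gamma$, such that the following hold for $D\ge D_0$ under any order respecting rule.

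1) The attack is admissible, even if it starts after an arbitrary finite history.
2) Suppose that all opponents attack from some slot on. Suppose also that either the rule is the highest-rate rule or $m/(M-\ell+2)\le\omega$. Then almost surely on $\{\bar Q^1\le\delta^1\}$, the data that user 1 sends at rates at least $\beta$, or at gains that are not good, has upper average at least $\omega\Gamma$.

*Proof:* Implied constants below may depend on $M,\alpha,r,\kappa,m$, but not on $D$ or $\Gamma$.

1) By (12), $Q_n^j\le h(n)/M+\beta+R_n^j$. A highest bidder is selected with probability at least $1/N$, so
$$\mathbf E_n\min\Big(R_n^j,\sum_iU_n^i\Big)\ge R_n^j/N .$$
Lemma 1 with $\Sigma=Q^j$, together with (3), gives
$$\sum_{k\le n}R_k^j\le nN\Gamma+o\Big(n+\sum_{k\le n}Q_k^j\Big).$$
Hence $\bar Q^j\le\langle h\rangle/M+O(\Gamma)$. By (11), this is at most $\delta^j$ for large $D$.

2) Call a slot a *volley* if the floor in (12) increases there. As $\Lambda$ has slope at most $c$, volleys are at least $\ell$ slots apart. Call a volley and the next $\ell-1$ slots *covered*.

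After a finite time, no opponent has sent more than it has released. From then on, every opponent that has not won since the last volley bids at least $\beta$. So in a covered slot, at least $M-\ell+1$ opponents bid at least $\beta$.

Call a transmission of user 1 *free* if its slot is not covered, the gain is good, and the rate is below $\beta$. Consider a period that starts at time $s$. Let $Y$ be the data that user 1 sends during this period in transmissions that are not free. For a slot $n$ in the first two phases, let $V_n$ count the uncovered slots in $[s,n)$ with a good gain. Since $\beta\le c$,
$$Q_n^1\ge\gamma(n-s)-cV_n-Y-O(\Gamma).$$
At least $(\Lambda(n)-\Lambda(s))/c-O(1)$ slots in $[s,n)$ are covered. Moreover, on these two phases,
$$y(n)=\gamma(n-s)-r\,[c(n-s)-\Lambda(n)+\Lambda(s)].$$
It follows that
$$Q_n^1\ge y(n)-Y-c(V_n-\mathbf EV_n)-O(\Gamma).$$
In the third phase $y=0$, so $Q_n^1\ge y(n)$.

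Summed over a period, the terms $V_n-\mathbf EV_n$ give a bounded variable of mean zero. These variables are independent across periods, so they do not affect long run averages. Now average over many periods, and use (11) and $\bar Q^1\le\gamma D$. Along the ends of the periods, the data that is not free has lower average at least
$$\frac{\epsilon_1\gamma D-O(\Gamma)}{\tau D+1}\ge2\omega\Gamma$$
for large $D$.

It remains to discard the transmissions at rates below $\beta$ in covered slots. Under the highest-rate rule there are finitely many. Under an order respecting rule, such a bid is selected with probability at most $1/(M-\ell+2)$. These transmissions therefore carry at most $c/(M-\ell+2)\le\omega\Gamma$ per slot on average. ∎

### B. Optimality of the Highest-Rate Rule

*Theorem 4:* Let $0<\alpha<1$, $\alpha\le p\le1$ and $\kappa>0$. Let $K_*$ be given by (4) with $r=p$, and let $0<K<K_*$. There is a system in which user 1 has these parameters and, for all large $D$, the following holds under every order respecting rule. The opponents have admissible strategies against which every strategy of user 1 almost surely either violates its queue constraint or has $\bar P^1>\gamma e(K\Gamma)$.

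*Proof:* Choose $m$ with $\max(K,1+\eta)<m<K_*$, and put $\ell=M-\lceil\sqrt M\rceil$. Take $M$ so large that $m\ell/M>K$ and $m/(M-\ell+2)\le\omega$. Let the gain of user 1 be $1$ (good) with probability $p$, and $\beta/g(\beta)$ otherwise.

Since $g(u)\ge u$ and $g(u)/u$ is increasing, all the data counted in Lemma 6 costs at least $g(\beta)/\beta$ per unit. So if user 1 meets its constraint,
$$\bar P^1\ge\omega\Gamma\,\frac{g(\beta)}\beta,\qquad\text{whereas}\qquad\gamma e(K\Gamma)=\alpha\Gamma\,\frac{g(K\Gamma)}{K\Gamma}.$$
The ratio $\beta/\Gamma=m\ell/M$ is a constant larger than $K$. Hence the first quantity is the larger one for large $\Gamma$. ∎

### C. The Price of Anarchy

*Theorem 5:* For $N$ identical users, $g(u)=e^u-1$ and any finite state fading law,
$$K_N\le\mathrm{PoA}_N\le K_N+\frac{1-p}{pN},\qquad\text{where }\ K_N=\frac12+\sqrt{\frac14+\Big(1-\frac1N\Big)^2}.$$
In particular, $\mathrm{PoA}_N=K_N$ without fading. For every such fading law,
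$$\lim_{N\to\infty}\mathrm{PoA}_N=\frac{1+\sqrt5}2 .$$

*Proof:* Here $\alpha=1/N$ and $\kappa=1$, so $K_N$ is the root of (4) for $\eta=0$. For general $\eta$,
$$(K_N+\eta)(K_N-1)\ge K_N(K_N-1),$$
and so $K_*\le K_N+\eta$. Also $\eta\le(1-p)/(pN)$. Theorem 3 now gives the upper bound.

For the lower bound, fix $1<K<m<K_N$ and let the arrivals be constant. We use the attack with all gains good and $\ell=M$, so that $r=1$ and $\beta=m\Gamma$. Choose $\Gamma$ so large that
$$\frac{\omega\Gamma}{x_{\max}}\,\frac{g(m\Gamma)}{m\Gamma}>P_0:=\frac{g(K\Gamma)}{KN}\,\mathbf E\frac1X. \tag{13}$$

Consider the following schedule. For $k=1,2,\dots$, user $1+(k\bmod N)$ sends $K\Gamma$ in slot $\lceil(k+N)K\rceil$. All other slots are idle. The schedule is feasible, keeps all queues $O(\Gamma)$, and gives each user average power $P_0$.

Each user bids according to the schedule until the first slot whose transmission departs from it. If an unscheduled user transmitted in that slot, it is blamed. Otherwise the scheduled user is blamed. From then on, the blamed user bids its whole queue, and all others carry out the attack.

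For large $D$ these strategies are admissible. If no departure ever occurs, the queues follow the schedule. After a departure, (3) applies to the blamed user, and part 1 of Lemma 6 applies to the others.

Now let one user switch to any admissible strategy. On the event that no departure occurs, its average power is still $P_0$. On the complementary event, it is the blamed user. By part 2 of Lemma 6, its average power is then at least the left side of (13). So the profile is an equilibrium.

Finally, consider a centralized scheduler with a fraction $1/K$ of the bandwidth that serves the users in turn at rate $\Gamma$. It keeps the queues $O(\Gamma)$ and gives each user power exactly $P_0$. Hence $\mathcal K\ge K$. As $K<K_N$ was arbitrary, the proof is complete. ∎

*Remark 2:* Admissibility cannot be dropped. If users may threaten to violate their own delay constraints, the attack can be run with arbitrarily large $\kappa$. The same construction then gives an arbitrarily large loss.

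*Remark 3:* The simulations in [1] have 20 users and eight channel states. For 20 identical users and eight equally likely states, our bounds give $1.57\le\mathrm{PoA}_{20}\le1.85$. By Proposition 1, the loss is below $1.08$ for small $\epsilon$ and large $D$ when all users run Algorithm 1.

## VII. CONCLUSIONS

The highest-rate auction protects each user because the others must pay for slots with their own data and can save only a limited amount of it. For large delay bounds, we have determined this protection exactly and shown that no order respecting scheduler improves on it in the worst case. With Shannon's power function and many identical users, the resulting price of anarchy is the golden ratio.

Three limitations remain. First, our power guarantees need queue bounds above a constant, which at a fixed total load means delays of order $N$ slots. Second, the inefficient equilibria use history dependent threats and high spectral efficiency. We do not determine the loss of Markov equilibria, or that of the particular learning algorithm of [1]. Third, for unequal users with arbitrary fading and a common delay bound, we have only placed the price of anarchy between the golden ratio and $1+\sqrt2$.
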